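# Manipulability of Coarsely Future-Dependent Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert who knows nothing about a sequence of binary outcomes can pass any test that rejects in finite time, is likely to accept the truth, and disregards his predictions for periods still to come. We ask what the tester has to know about those predictions.

Suppose that she may use, besides the predictions to date, the expert's whole probability law up to an unspecified bounded factor. In particular, she knows every event that his theory rules out. We show that this does not help her. If her test is Borel, rejects in finite time, and rejects the truth with probability at most $\varepsilon$, then for every $\delta>0$ an ignorant expert can keep his probability of rejection at most $\varepsilon+\delta$ on every path.

Other information does help. If she may also sort theories into $K$ classes, the highest worst-case rejection probability that she can impose is exactly $\min\{1,K\varepsilon\}$. There is also a nonmanipulable Borel test whose verdict is unaffected by any finite set of future predictions.

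## 1. Introduction

Much of what an economic theory says about the long run is qualitative. It says that prices converge, that crises recur, or that the wait for the next crisis has a heavy tail. A tester, Alice, who receives a theory from a self-declared expert, Bob, can read these claims before she sees any data. It seems that they should help her find out whether Bob knows anything.

Some information about the future is indispensable to her. Olszewski and Sandroni (2008) call a test *future-independent* if its verdict at each date uses only the data and the predictions up to that date. They prove that if such a test is likely to accept the truth, then an ignorant Bob can draw a theory at random and be likely to pass on every path. Tests that read the entire theory need not have this defect. Olszewski and Sandroni leave for further research how a successful test should classify theories by their distant predictions.

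We ask whether a qualitative classification is enough. Call two theories *commensurable* if their likelihood ratio is bounded above and below by positive constants. Such theories have the same events of probability zero, and they assign the same order of magnitude to any sequence of rare events. Call a test *coarse* if its verdict uses only the data, the predictions to date, and the commensurability class of the theory. Even a simple coarse test can lie outside the reach of the known manipulability theorems (section 3.1).

Our main result is that every coarse Borel test that rejects in finite time and is likely to accept the truth can be ignorantly passed. Bob's guarantee is the same as if Alice knew nothing about his future predictions. The proof uses Borel determinacy to show that Bob can fix the answers to all of Alice's qualitative questions in advance, while remaining able to approximate any process.

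Two further results show what does help. First, suppose that Alice may use one of $K$ labels computed from the theory, and may reject the truth with probability $\varepsilon$. Then the highest worst-case rejection probability that she can impose is exactly $\min\{1,K\varepsilon\}$. At the five percent level, twenty labels are necessary and sufficient to raise it to one. Second, a Borel test can be nonmanipulable even though no change to finitely many future predictions ever alters its verdict.

Section 2 discusses earlier work, and sections 3 and 4 give the model. Section 5 presents the main result and section 6 the two further results. Section 7 concludes, and section 8 contains the proofs.

## 2. Related literature

### 2.1. Testing strategic experts

Foster and Vohra (1998) showed that calibration can be achieved without knowledge of the process. Sandroni (2003), Vovk and Shafer (2005), and Olszewski and Sandroni (2008) extended this conclusion to general classes of tests. The last paper is the closest to ours. Its main theorem is a special case of proposition 1, and we borrow its idea of applying a minimax theorem to a compact set of rounded theories.

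Shmaya (2008) proves manipulability of Borel *prequential* tests, which may decide at infinity but see only the forecasts on the realized path. He uses the determinacy of Blackwell games, and he shows that the Borel assumption is needed. Neither his class of tests nor ours contains the other.

Dekel and Feinberg (2006) and Olszewski and Sandroni (2009) construct nonmanipulable tests; see also Shmaya (2008, section 7). All our nonmanipulable examples use an observation from Olszewski and Sandroni (2009): under any theory, it is very unlikely that the data follow a given path for a very long time and then leave it. Other work obtains nonmanipulability by restricting the admissible theories (Al-Najjar et al. (2010), Pomatto (2021)) or the expert's computing power (Hu and Shmaya (2013)). We restrict neither.

### 2.2. Determinacy

Lemma 1 below is modeled on Martin's (1968) cone theorem, by which a Borel property of Turing degrees is constant above some degree. Marks (2017) obtains related results for finer equivalence relations by running countably many winning strategies against one another, a device that we also use. Our contribution is a version for probability measures. Mixing with small weights makes the simultaneous play possible, and it also keeps the outcome close to a prescribed measure.

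## 3. Basic Set-Up

An outcome in $\{0,1\}$ is observed in each period $0,1,2,\dots$. Let $S$ be the set of finite histories, including the empty one, and let $|s|$ be the length of $s$. Let $\Omega$ be the set of infinite paths. We write $0^n1$ for $n$ zeros followed by a one, and $0^\infty$ for the path of zeros.

A *theory* is a function $f:S\to[0,1]$, where $f(s)$ is the probability that 1 follows $s$. It induces a probability measure $P^f$ on $\Omega$. For a measure $P$, we write $P(s)$ for the probability of the paths that extend $s$. The set $F$ of theories carries the topology of pointwise convergence.

A *test* $T$ assigns to each theory a set $T(f)\subseteq S$ of histories at which it is rejected. Every extension of a rejected history is rejected. We identify $T(f)$ with the set of paths that have a rejected initial segment, so rejection always takes place in finite time. A test is *Borel* if $\{f:s\in T(f)\}$ is Borel for every $s$. Tests are Borel unless we say otherwise.

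Alice announces her test, Bob then announces a theory, and the data are revealed afterwards.

### 3.1. Example

Let $\theta(f)$ be the highest long-run frequency that $f$ considers possible. Formally, it is the $P^f$-essential supremum of the upper limit of the frequency of ones. Let $B_\theta$ be the law of independent tosses with bias $\theta$. Given $\varepsilon\in(0,1)$, Alice rejects $f$ as soon as

$$P^f(s)<\varepsilon\,B_{\theta(f)}(s). \tag{3.1}$$

Thus Bob fails if he does much worse than a naive forecaster who merely repeats Bob's own long-run claim. Summing (3.1) over the minimal rejected histories shows that the truth is rejected with probability at most $\varepsilon$.

This test uses the future only through the null sets of $P^f$. Yet any future-independent or prequential test that rejects whenever it does must reject a correctly announced fair coin with probability one.

To see this, note that by the law of the iterated logarithm, almost every fair-coin path $\omega$ has an initial segment $s$ with $2^{-|s|}<\varepsilon B_\theta(s)$ for some $\theta$. Let $f$ forecast $1/2$ along $\omega$ and at all histories shorter than $s$, and let it forecast $\theta$ elsewhere. Then $\theta(f)=\theta$, so (3.1) holds. A future-independent test cannot distinguish $f$ from the fair coin at $s$, and a prequential test cannot do so on $\omega$.

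## 4. Properties of Empirical Tests

**Definition 1.** *A test $T$ has level $\varepsilon$ if $P^f(T(f))\le\varepsilon$ for every theory $f$.*

An ignorant Bob may draw his theory from a probability measure $\zeta$ on $F$. Put

$$\zeta_T(s)=\zeta\{f:s\in T(f)\},\qquad V(T)=\inf_\zeta\,\sup_{s\in S}\zeta_T(s).$$

**Definition 2.** *A test $T$ can be ignorantly passed with probability $1-\alpha$ if some $\zeta$ satisfies $\zeta_T(s)\le\alpha$ for all $s$. It is nonmanipulable if $V(T)=1$.*

Two theories *agree before period* $t$ if they coincide on all histories of length less than $t$. A test is *future-independent* if it gives the same verdict at $s$ to any two theories that agree before period $|s|$.

**Definition 3.** *Measures $P$ and $Q$ are commensurable if there is a finite $C$ such that $P\le CQ$ and $Q\le CP$. Theories are commensurable if their measures are.*

**Definition 4.** *A test is coarse if, for every $s$, it gives the same verdict at $s$ to any two commensurable theories that agree before period $|s|$.*

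A coarse test may use the exact values of all predictions to date, including counterfactual ones. It may also use which events have probability zero, which waiting times have finite moments, and the exponential rate at which the probabilities of any sequence of events decay. Future-independent tests are coarse, and so is the test in section 3.1.

## 5. Main Result

**Proposition 1.** *Let $\varepsilon\in[0,1)$ and $\delta\in(0,1-\varepsilon]$. Every coarse Borel test of level $\varepsilon$ can be ignorantly passed with probability $1-\varepsilon-\delta$.*

In particular, a complete list of the events that Bob's theory excludes gives Alice no additional protection against an ignorant expert.

### 5.1. Screening contracts

Consider the contracts of Olszewski and Sandroni (2008). Bob receives $u$ for a theory and loses $L>0$ if a test $T$ of level $\varepsilon$ rejects it. An informed Bob accepts if $u\ge L\varepsilon$. An ignorant Bob who evaluates the worst case accepts if $u>LV(T)$ and declines if $u<LV(T)$.

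If $T$ is coarse, proposition 1 implies that any reward $u>L\varepsilon$ attracts both types. In contrast, for $0<\varepsilon\le1/2$, the test in proposition 2 with two labels separates the types whenever $L\varepsilon\le u<2L\varepsilon$. That test asks only one question about the future: is $P^f(\{0^\infty\})$ at least $1/2$?

### 5.2. Remarks on the assumptions of proposition 1

#### 5.2.1. The test is Borel

Some regularity assumption is needed.

**Claim A.** *For every $\varepsilon\in(0,1)$, the axiom of choice yields a coarse, non-Borel test of level $\varepsilon$ that rejects each theory at $0^n1$ for all sufficiently large $n$.*

For this test, $\zeta_T(0^n1)\to1$ under any countably additive $\zeta$ for which these probabilities are defined.

#### 5.2.2. Rejection takes place in finite time

Shmaya's theorem shows that waiting forever does not help a prequential tester. It does help a coarse one, as a variant of the test of Olszewski and Sandroni (2009) shows.

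**Claim B.** *There is a Borel set $R\subseteq F\times\Omega$ whose sections $R(f)$ satisfy $P^f(R(f))=0$ and coincide for commensurable theories, such that for every $\zeta$ some path belongs to $R(f)$ for $\zeta$-almost every $f$.*

### 5.3. Intuition of proposition 1

Once the commensurability class is fixed, a coarse test is future-independent. The difficulty is that the strategy which manipulates the test of one class may produce theories in other classes, where other tests apply. Bob cannot prepare for all future-independent tests at once (Olszewski and Sandroni (2008), section 5.2.3). He therefore needs to control the answers to Alice's qualitative questions.

Some questions are easy to control. If Alice asks whether $0^\infty$ has positive probability, Bob adds a small mass on that path. Other questions cannot be settled by any fixed addition. For example, Alice may ask whether the theory is commensurable with its mirror image, in which 0 and 1 are interchanged. Bob can still force a positive answer by adding a little of the mirror image of whatever he meant to announce.

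For a general question, let two players each build a measure by successive approximations. One wants the average of the two measures to yield the answer yes, and the other wants no. One of them has a winning strategy, and Bob does not care which. Since the question is qualitative, the winner's measure has the same effect when its weight is tiny.

Bob can therefore employ the winners of countably many such games at a small total weight. Each of them plays against the resulting mixture. All the answers are then fixed, and a minimax argument applies.

### 5.4. Future Research

We leave two questions open. The set in Claim B uses orders of magnitude, and we do not know whether a Borel set with the same properties can depend on null sets alone. We also do not know whether propositions 2 and 3 below can be combined, so that finitely many labels, unaffected by finite changes of the theory, give a nonmanipulable test of small level.

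## 6. Future-dependent tests that do better

We first give Alice a bounded amount of unrestricted information. Say that $T$ is a *$K$-label test* with components $T_1,\dots,T_K$ if

$$T(f)=T_{c(f)}(f)$$

for some Borel function $c:F\to\{1,\dots,K\}$. The label $c(f)$ may depend on the whole theory. The components are Borel tests, and their levels are unrestricted.

**Proposition 2.** *Let $\varepsilon\in(0,1)$ and let $K$ be a positive integer.*

1. *Every $K$-label test of level $\varepsilon$ with coarse components satisfies $V(T)\le\min\{1,K\varepsilon\}$.*
2. *Some $K$-label test of level $\varepsilon$ with future-independent components attains this bound.*

So each bit about the future doubles the rejection probability that Alice can impose, until it reaches one. The optimal label can be taken to be the probability that a 1 never occurs, rounded to precision $1/K$.

Next we let Alice use only the infinitely distant part of the future. Call $T$ a *tail test* if, for every $s$, it gives the same verdict at $s$ to any two theories that agree before period $|s|$ and differ at only finitely many histories.

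**Proposition 3.** *For every $\varepsilon\in(0,1)$ there is a nonmanipulable Borel tail test of level $\varepsilon$.*

Theories with forecasts in $(0,1)$ that differ at finitely many histories are commensurable. Proposition 3 shows that invariance under finite changes cannot replace coarseness in proposition 1. The test uses limits of ratios of small probabilities, which a commensurability class determines only up to a bounded factor.

## 7. Conclusion

A tester who must reject in finite time, and who wants to pass informed experts but not ignorant ones, has to use predictions about the future. For Borel tests, it is not enough to know which events are possible, or even the order of magnitude of every probability. It is enough to know the probability of one suitable event to within the level of the test. No classification into fewer than $1/\varepsilon$ classes yields a nonmanipulable test of level $\varepsilon$, even when it is supplemented by all orders of magnitude.

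## 8. Proofs

Let $\Delta$ be the set of probability measures on $\Omega$, and let $\lambda$ be the fair-coin measure. The norm

$$\|\mu\|=\sup_{s\in S}2^{-|s|}|\mu(s)|$$

induces the weak\* topology on $\Delta$, which is compact and has diameter at most 1. An inequality $P\le CQ$ that holds on cylinders holds on all Borel sets. Indeed, open sets are countable disjoint unions of cylinders, and the measures are outer regular.

We use the following theorem.

**Theorem 8.1** (Martin (1975); see Kechris (1995), Theorem 20.5). *Two players alternately choose elements of an arbitrary nonempty set, with perfect information, under rules that always leave a legal move. Give the set of legal infinite plays the product of discrete topologies. If the set of plays won by the first player is Borel, and the second player wins all other plays, then one of the players has a pure winning strategy.*

**Lemma 1.** *Let $\Phi_1,\Phi_2,\dots:\Delta\to\{0,1\}$ be Borel functions, each taking equal values on commensurable measures. Let $\eta\in(0,1/2)$. There exist*

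- *constants $\varphi_n\in\{0,1\}$,*
- *a closed subset $Z$ of a countable product of finite sets,*
- *a map $z\mapsto P_z$ from $Z$ onto $\Delta$, and*
- *a continuous map $z\mapsto M_z$ from $Z$ to $\Delta$,*

*such that, for all $z$ and $n$,*

$$M_z\ge(1-2\eta)P_z+\eta\lambda\qquad\text{and}\qquad\Phi_n(M_z)=\varphi_n .$$

**Proof:** *The games.* In game $G_n$, at each stage $k=0,1,\dots$, player I chooses $\mu_k\in\Delta$ and then player II chooses $\nu_k\in\Delta$. The rules are

$$\|\mu_{k+1}-\mu_k\|\le2^{-k},\qquad\|\nu_{k+1}-\nu_k\|\le2^{-k}. \tag{8.1}$$

Repeating one's last move is always legal. The two sequences have limits $\mu$ and $\nu$, and player I wins if $\Phi_n((\mu+\nu)/2)=1$.

Each limit is within $2^{1-k}$ of the corresponding move at stage $k$. Hence the limits are continuous functions of the play, and Theorem 8.1 applies. Let $\sigma_n$ be a winning strategy in $G_n$. Put $\varphi_n=1$ if it belongs to player I, and $\varphi_n=0$ otherwise. In either case, every legal play consistent with $\sigma_n$ satisfies $\Phi_n((\mu+\nu)/2)=\varphi_n$.

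*The set $Z$.* Choose finite sets $E_k\subset\Delta$ such that every measure is within $2^{-k-2}$ of $E_k$. Let

$$Z=\Big\{z\in\prod_{k\ge0}E_k:\ \|z_{k+1}-z_k\|\le2^{-k-1}\text{ for all }k\Big\},\qquad P_z=\lim_k z_k .$$

The set $Z$ is closed. Given $P\in\Delta$, choosing each $z_k\in E_k$ within $2^{-k-2}$ of $P$ gives a point $z\in Z$ with $P_z=P$.

*Simultaneous play.* Fix $z\in Z$. We play a single sequence $x_0,x_1,\dots$ against all the strategies $\sigma_n$. Put $y^n_{-1}=\lambda$. At stage $k$, define

$$x_k=(1-2\eta)z_k+\eta\lambda+\eta\sum_{n\ge1}2^{-n}y^n_{k-1}. \tag{8.2}$$

Let $y^n_k$ be the stage-$k$ move of $\sigma_n$ against $x_0,\dots,x_k$. If $\sigma_n$ belongs to player I, this move does not use $x_k$.

We check by induction that our moves are legal. Suppose that they are legal through stage $k$. Then $\|y^n_k-y^n_{k-1}\|\le2^{1-k}$ for every $n$. This follows from (8.1) if $k\ge1$, and from the bound on the diameter if $k=0$. Therefore

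$$\|x_{k+1}-x_k\|\le(1-2\eta)2^{-k-1}+\eta2^{1-k}=\big(\tfrac12+\eta\big)2^{-k}\le2^{-k}.$$

Let $M_z=\lim_kx_k$ and $Q_n=\lim_ky^n_k$. By induction, $x_k$ depends only on $z_0,\dots,z_k$. Since $\|M_z-x_k\|\le2^{1-k}$, the map $z\mapsto M_z$ is continuous. Passing to the limit in (8.2) gives

$$M_z=(1-2\eta)P_z+\eta\lambda+\eta\sum_{n\ge1}2^{-n}Q_n ,$$

which proves the required inequality. It also gives $Q_n\le(2^n/\eta)M_z$, so

$$\tfrac12M_z\le\tfrac12(M_z+Q_n)\le\tfrac12\big(1+2^n/\eta\big)M_z .$$

Thus $M_z$ and $(M_z+Q_n)/2$ are commensurable. As $\sigma_n$ is winning,

$$\Phi_n(M_z)=\Phi_n\big((M_z+Q_n)/2\big)=\varphi_n.\qquad\blacksquare$$

Call $P\in\Delta$ *positive* if $P(s)>0$ for all $s$. For positive $P$, define the theory $f_P(s)=P(s1)/P(s)$.

**Lemma 2.** *In the setting of lemma 1, there are theories $g_z$, $z\in Z$, with rational forecasts in $(0,1)$, such that each function $z\mapsto g_z(s)$ is locally constant and*

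$$e^{-\eta}M_z\le P^{g_z}\le e^{\eta}M_z .$$

**Proof:** Each $M_z$ is positive, because $M_z\ge\eta\lambda$. Fix $s$. The functions $\log f_{M_z}(s)$ and $\log(1-f_{M_z}(s))$ are continuous on the compact set $Z$. So there is a $k$ such that both vary by less than $\eta2^{-|s|-2}$ on every subset of $Z$ on which $z_0,\dots,z_k$ are fixed. On each such subset, choose a single rational value $g_z(s)\in(0,1)$ for which

$$\left|\log\frac{g_z(s)}{f_{M_z}(s)}\right|\le\eta2^{-|s|-1},\qquad\left|\log\frac{1-g_z(s)}{1-f_{M_z}(s)}\right|\le\eta2^{-|s|-1}. \tag{8.3}$$

These bounds add up to less than $\eta$ along any history. This gives the inequalities on cylinders, and hence on all Borel sets. ∎

### 8.1. Proof of proposition 1

Let $T$ be a coarse Borel test of level $\varepsilon$, and put $\eta=\delta/3$.

*Step 1: countably many questions.* Consider the pairs $(s,r)$ in which $s\in S$ and $r$ assigns a rational number in $(0,1)$ to each history shorter than $s$. There are countably many such pairs. Let $r*f$ be the theory that follows $r$ on histories shorter than $s$ and follows $f$ elsewhere. Define

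$$\Phi_{s,r}(P)=\begin{cases}1&\text{if $P$ is positive and }s\in T(r*f_P),\\0&\text{otherwise.}\end{cases}$$

The positive measures form a Borel set, on which $P\mapsto r*f_P$ is continuous. Hence $\Phi_{s,r}$ is Borel.

If $P$ is positive, the ratio $P^{r*f_P}(s')/P(s')$ takes only finitely many values as $s'$ ranges over $S$, and all of them are positive. So $P^{r*f_P}$ is commensurable with $P$.

Now let $P$ and $Q$ be commensurable. Either both are positive or neither is. In the first case, $r*f_P$ and $r*f_Q$ are commensurable and agree before period $|s|$, so $T$ gives them the same verdict at $s$. In both cases $\Phi_{s,r}(P)=\Phi_{s,r}(Q)$.

Apply lemmas 1 and 2 to this family, obtaining $\varphi_{s,r}$, $Z$, $P_z$, $M_z$ and $g_z$.

*Step 2: the verdicts are locally constant on $Z$.* Fix $s$, and let $r(z)$ be the restriction of $g_z$ to histories shorter than $s$. The theories $g_z$ and $r(z)*f_{M_z}$ agree before period $|s|$, and the measures of both are commensurable with $M_z$. Therefore

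$$s\in T(g_z)\iff\Phi_{s,r(z)}(M_z)=1\iff\varphi_{s,r(z)}=1 .$$

Since $r(z)$ is locally constant, the set $U_s=\{z:s\in T(g_z)\}$ is both open and closed.

*Step 3: Bob has a good reply to every process.* By the two lemmas,

$$P^{g_z}\ge e^{-\eta}(1-2\eta)P_z\ge(1-\delta)P_z .$$

It follows that

$$P_z(T(g_z))\le P^{g_z}(T(g_z))+\delta\le\varepsilon+\delta. \tag{8.4}$$

*Step 4: minimax.* Fix $t$. Consider the zero-sum game in which Nature chooses $s\in\{0,1\}^t$, Bob chooses $z\in Z$, and Bob loses 1 if $z\in U_s$ and 0 otherwise. Bob has only finitely many strategies with distinct payoffs.

Every mixed strategy of Nature is the marginal of some $P_z$. By (8.4), the reply $z$ loses at most $\varepsilon+\delta$ against it. The minimax theorem for finite games shows that

$$W_t=\{\xi\in\Delta(Z):\xi(U_s)\le\varepsilon+\delta\text{ for all }s\in\{0,1\}^t\}$$

is nonempty. Here $\Delta(Z)$ is the weak\* compact set of probability measures on $Z$.

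By step 2, each $W_t$ is closed. Since $U_s\subseteq U_{s0}$, we have $W_{t+1}\subseteq W_t$. So some $\xi$ belongs to all the sets $W_t$. Its image $\zeta$ under the continuous map $z\mapsto g_z$ satisfies $\zeta_T(s)\le\varepsilon+\delta$ for every $s$. ∎

**Remark 1.** Olszewski and Sandroni (2008) use the larger Borel $\sigma$-algebra obtained by giving $F$ the product of discrete topologies. The proof covers tests that are measurable in this sense. In the definition of $\Phi_{s,r}$, replace each forecast of $f_P$ by the first rational number in $(0,1)$, in a fixed enumeration, that approximates it as in (8.3). This operation is Borel and preserves the commensurability class, and the two $\sigma$-algebras coincide on theories with rational forecasts.

### 8.2. Proof of claims A and B

**Proof of Claim A:** Choose a representative $\mu$ from each commensurability class in $\Delta$. Since $\sum_n\mu(0^n1)\le1$, we can choose positive numbers $b_n$ with

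$$\sum_nb_n\le\varepsilon\qquad\text{and}\qquad\mu(0^n1)/b_n\to0 .$$

Reject $f$ at $0^n1$ and its extensions if $P^f(0^n1)\le b_n$, using the sequence attached to the class of $P^f$.

This test is coarse and has level $\varepsilon$. As $P^f\le C\mu$ for some $C$, it rejects $f$ at $0^n1$ for all large $n$. By proposition 1, it cannot be Borel. ∎

**Proof of Claim B:** Let $\tau_k(\omega)$ be the first period $n\ge k$ in which the outcome is 1, with $\tau_k(\omega)=\infty$ if there is none. Put

$$\rho_k(f,n)=P^f(n\le\tau_k<\infty).$$

This decreases to zero as $n\to\infty$. Let $R(f)$ consist of the paths $\omega$ with infinitely many ones such that

$$\liminf_{k\to\infty}2^k\rho_k(f,\tau_k(\omega))=0 .$$

The set $R$ is Borel, and commensurable theories have the same section.

Let $n$ be the least integer with $\rho_k(f,n)\le2^{-k}$. The event that $\tau_k<\infty$ and $\rho_k(f,\tau_k)\le2^{-k}$ is the event $\{n\le\tau_k<\infty\}$. Its $P^f$-probability is at most $2^{-k}$. The Borel–Cantelli lemma gives $P^f(R(f))=0$.

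Given $\zeta$, put $k_1=0$. Having defined $k_i$, choose $n_i\ge k_i$ so large that

$$\zeta\{f:\rho_{k_i}(f,n_i)>4^{-k_i}\}\le2^{-i},$$

and put $k_{i+1}=n_i+1$. Let $\omega$ have ones exactly in the periods $n_i$, so that $\tau_{k_i}(\omega)=n_i$. By the Borel–Cantelli lemma, $\omega\in R(f)$ for $\zeta$-almost every $f$. ∎

### 8.3. Proof of propositions 2 and 3

**Proof of Proposition 2:** *Part 1.* We may assume that $K\varepsilon<1$. Let

$$\pi_i(f,t)=\sum_{s\in T_i(f),\ |s|=t}P^f(s),$$

which is nondecreasing in $t$. Let $T_i'(f)$ consist of the histories $s\in T_i(f)$ with $\pi_i(f,|s|)\le\varepsilon$, together with their extensions.

The set of paths rejected by $T_i'$ is an increasing union of events of $P^f$-probability at most $\varepsilon$, so $T_i'$ has level $\varepsilon$. Its verdict at $s$ is determined by the probabilities of the histories of length at most $|s|$ and by the verdicts of $T_i$ at those histories. Hence $T_i'$ is Borel and coarse.

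If $c(f)=i$, then $\pi_i(f,t)\le\varepsilon$ for all $t$, and so $T_i'(f)=T(f)$. Thus $T'(f)=\bigcup_iT_i'(f)$ defines a coarse Borel test of level $K\varepsilon$ that rejects whenever $T$ does. Proposition 1 gives $V(T)\le V(T')\le K\varepsilon$.

*Part 2.* Put $\kappa=\min\{1,K\varepsilon\}$ and

$$c(f)=\min\big\{K,\ \lfloor KP^f(\{0^\infty\})\rfloor+1\big\}.$$

Define $T_i$ as follows. For each $n$ with $P^f(0^n)\le i/K$, consider the $2^n$ histories $0^n1w$ with $|w|=n$. Reject the $\lfloor\kappa2^n\rfloor$ least likely of them under $P^f$, breaking ties lexicographically, and reject their extensions. Each $T_i$ is Borel and future-independent. Let $T(f)=T_{c(f)}(f)$.

The probabilities $P^f(0^n)$ decrease to $P^f(\{0^\infty\})$. Either this limit is less than $c(f)/K$, or $c(f)=K$. So there is a least integer $n(f)$ with $P^f(0^{n(f)})\le c(f)/K$, and the same inequality holds for all larger $n$.

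For each $n\ge n(f)$, the rejected extensions of $0^n1$ have total probability at most $\kappa P^f(0^n1)$. Since $P^f(\{0^\infty\})\ge(c(f)-1)/K$,

$$P^f(T(f))\le\kappa\big[P^f(0^{n(f)})-P^f(\{0^\infty\})\big]\le\frac{\kappa}{K}\le\varepsilon .$$

Finally, for any $\zeta$,

$$\sup_s\zeta_T(s)\ge2^{-n}\sum_{|w|=n}\zeta_T(0^n1w)=\frac{\lfloor\kappa2^n\rfloor}{2^n}\,\zeta\{f:n(f)\le n\}.$$

The right-hand side tends to $\kappa$ as $n\to\infty$. Hence $V(T)\ge\kappa$, and part 1 gives equality. ∎

**Proof of Proposition 3:** *The test.* Partition the nonnegative integers into infinite sets $N_1,N_2,\dots$. Given $f$, put, for $n\ge m$,

$$q_{m,n}=f(0^n)\prod_{i=m}^{n-1}\big(1-f(0^i)\big),\qquad\alpha_j(m)=\frac{\sum_{n\ge m,\ n\in N_j}q_{m,n}}{\sum_{n\ge m}q_{m,n}},$$

with $0/0=0$. Let $a_j=\liminf_m\alpha_j(m)$. By Fatou's lemma, $\sum_ja_j\le1$.

Let $J(f)$ be the least $J\ge1$ with $\sum_{j\ge J}a_j\le\varepsilon/2$, and put

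$$b_j=\begin{cases}a_j+\varepsilon2^{-j-1}&\text{if }j\ge J(f),\\0&\text{otherwise.}\end{cases}$$

Then $\sum_jb_j\le\varepsilon$.

Write $p_n=P^f(0^n1)$, and $p(A)=\sum_{n\in A}p_n$ for a set $A$ of integers. For $n\in N_j$, reject $f$ at $0^n1$ and its extensions if

$$p\big(N_j\cap[m,n]\big)\le b_j\,p\big([m,n]\big)\quad\text{for some }m\le n. \tag{8.5}$$

All these quantities are Borel functions of $f$. The number $\alpha_j(m)$ depends only on the forecasts $f(0^n)$ with $n\ge m$. Hence changing finitely many forecasts leaves every $b_j$ unchanged. Moreover, $p_0,\dots,p_n$ depend only on forecasts at histories shorter than $0^n1$. So $T$ is a Borel tail test.

*The level.* We use the covering argument behind the one-sided maximal inequality. Let $A\subset N_j$ be a finite set of integers satisfying (8.5). Take the largest element $n$ of $A$ and an interval $[m,n]$ as in (8.5). Then take the largest element of $A$ below $m$, if there is one, and repeat. This produces disjoint intervals $I_1,\dots,I_l$ that cover $A$. Hence

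$$p(A)\le\sum_ip(N_j\cap I_i)\le b_j\sum_ip(I_i)\le b_j .$$

Taking the supremum over $A$ and summing over $j$ gives $P^f(T(f))\le\varepsilon$.

*Nonmanipulability.* Fix $f$ and $j\ge J(f)$. We claim that (8.5) holds for all large $n\in N_j$.

If $p_n=0$ for all large $n$, take $m=n$. Otherwise, $P^f(0^m)>0$ and $p([m,\infty))>0$ for every $m$. Then $q_{m,n}=p_n/P^f(0^m)$, so

$$\alpha_j(m)=\frac{p(N_j\cap[m,\infty))}{p([m,\infty))}.$$

Since $a_j<b_j$, some $m$ satisfies $\alpha_j(m)<b_j$. With this $m$, (8.5) holds for all large $n$. This proves the claim.

For any $\zeta$ and any $j$, Fatou's lemma now gives

$$\liminf_{n\to\infty,\ n\in N_j}\zeta_T(0^n1)\ge\zeta\{f:J(f)\le j\}.$$

The right-hand side tends to 1 as $j\to\infty$. Therefore $V(T)=1$. ∎
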